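# A Short Proof of the Factorized Asymptotic Expansion for Latent Feature Models

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short, self-contained proof of the theorem of Hayashi and Fujimaki on which the factorized information criterion (FIC) for latent feature models (LFMs) rests. In Olsen's coordinates, the negative complete log-likelihood is a quadratic form plus logarithmic barriers, and it is strongly convex on the whole parameter space. The theorem then follows from Taylor's formula and one Gaussian integral, with no asymptotic analysis of the Hessian and no appeal to a Laplace approximation theorem. The proof allows unknown noise precisions, unbounded or improper priors, and misspecified data. For proper priors it gives a uniform error bound at every sample size.

## 1 Introduction

The factorized information criterion (FIC) approximates the marginal log-likelihood of a latent variable model by integrating out the parameters while the latent variables are held fixed [4, 5]. Hayashi and Fujimaki [7] derived it for latent feature models (LFMs). For $N\times D$ observations $\mathbf X$ and $N\times K$ binary features $\mathbf Z$, their main result [7, Theorem 2] is

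$$\log p(\mathbf X,\mathbf Z|\mathcal M)=J(\mathbf Z,\hat{\mathcal P})+O_p(1),\tag{1}$$

$$J(\mathbf Z,\mathcal P)\equiv\log p(\mathbf X,\mathbf Z|\mathcal P)-\frac{|\mathcal P|-DK}{2}\log N-\frac D2\sum_k\log\sum_n z_{nk}.$$

Here $\hat{\mathcal P}$ is the maximum likelihood estimator (MLE) for the complete data, and $|\mathcal P|$ is the number of parameters.

The original proof has several stages. It computes a Hessian through an exponential family representation and finds its limit in probability. It shows that the limit is positive definite by two Schur complement arguments, and it rescales the determinant. Finally it cites Laplace's method, which is left to control both the Taylor remainder and the integral far from the MLE.

We replace these stages with one inequality. After a change of coordinates, the Hessian is a matrix of sample second moments plus a nonnegative diagonal matrix, together with an identity block for the features. It therefore has a lower bound that does not depend on the parameter (Lemma 1). This bound identifies the MLE and controls the integral both near it and far from it, which gives Eq. (1) (Theorem 2). Section 3 checks that our hypotheses cover the setting of [7]. All proofs are in the appendix, and none relies on a cited result.

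**Notation** Vectors are columns, $(a,\mathbf v)$ denotes concatenation, and $\mathbf e=(1,0,\dots,0)$. We write $\mathbf A\succeq\mathbf B$ if $\mathbf A-\mathbf B$ is positive semidefinite, and abbreviate "positive definite" as PD. A random sequence is *tight in* an open set $O$ if, for every $\epsilon>0$, some compact subset of $O$ contains its $N$-th term with probability at least $1-\epsilon$ for all large $N$. Thus $O_p(1)$ means tight in $\mathbb R$. Tightness follows from convergence in probability to a point of $O$, and it is preserved by continuous maps and by adding $o_p(1)$ terms.

### 1.1 Related Work

**FIC for general latent variable models** Hayashi, Maeda and Fujimaki [8] extended FIC beyond binary latent variables. They assume a compactly supported prior and a concave complete log-likelihood, and they also cite Laplace's method. They observe that, for nondegenerate $\mathbf Z$, discarding the Hessian term costs only $O(1)$. We use the same observation when passing from the Bayesian information criterion (BIC) to $J$.

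**Proofs of BIC and Laplace's method** The idea of comparing the likelihood with two Gaussians goes back at least to Schwarz [12]; see also Cavanaugh and Neath [3]. There the comparison holds near the maximum and is combined with a separate localization argument. Haughton [6] obtained a finer expansion for exponential families. Miller [9, Theorems 4–7] proves a general Laplace approximation using bounds on third derivatives and uniform convergence of the normalized log-likelihood and its derivatives. These last two results identify the constant term, which Eq. (1) does not require. Exact integration [2, 11] is another short route, but it needs conjugate priors.

**Convex reparameterization** The coordinates we use are those with which Olsen [10] proved uniqueness of the Tobit MLE. They have also been used to obtain convexity in penalized regression [13] and Bayesian ridge regression [14]. Our contribution is to use the global *strong* convexity that they give for LFMs, so that the Gaussian upper bound holds everywhere and no limiting likelihood is needed.

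## 2 Strong Convexity and FIC for LFMs

An LFM with fixed dimensions $D$ and $K$ is

$$\mathbf x_n=\mathbf W\mathbf z_n+\mathbf b+\boldsymbol\varepsilon_n,\qquad \varepsilon_{nd}\sim N(0,\lambda_d^{-1}),\qquad z_{nk}\sim\mathrm{Bern}(\pi_k),\tag{2}$$

where all $\varepsilon_{nd}$ and $z_{nk}$ are independent. The parameter $\mathcal P=\{\mathbf W,\mathbf b,\boldsymbol\lambda,\boldsymbol\pi\}$ ranges over the open set given by $\lambda_d>0$ and $0<\pi_k<1$. Its dimension is $m\equiv|\mathcal P|=D(K+2)+K$. The marginal complete likelihood is $p(\mathbf X,\mathbf Z|\mathcal M)=\int p(\mathbf X,\mathbf Z|\mathcal P)\,p(\mathcal P|\mathcal M)\,\mathrm d\mathcal P$.

The data enter the likelihood through $T_N=(\mathbf S_1,\dots,\mathbf S_D,\bar{\mathbf z})$, where

$$\mathbf y_{nd}=(x_{nd},\mathbf z_n,1),\qquad \mathbf S_d=\frac1N\sum_n\mathbf y_{nd}\mathbf y_{nd}^\top,\qquad\bar{\mathbf z}=\frac1N\sum_n\mathbf z_n.$$

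Let $\mathcal T$ be the open set of tuples consisting of $D$ PD matrices of order $K+2$ and a point of $(0,1)^K$. We regard the data as the first $N$ rows of an infinite random sequence, and make two assumptions.

**B1)** The prior density is continuous, positive, and independent of $N$. If it is improper, then almost surely $p(\mathbf X,\mathbf Z|\mathcal M)$ is finite for some sample size.

**B2)** $T_N$ is tight in $\mathcal T$.

Data drawn from model (2) always satisfy **B2** (Proposition 4), but we do not require the model to be correct.

### 2.1 The Likelihood in Olsen's Coordinates

Let $\mathbf w_d$ be the $d$-th row of $\mathbf W$, and put

$$\tau_d=\sqrt{\lambda_d},\qquad\mathbf u_d=\tau_d\,(1,-\mathbf w_d,-b_d),\qquad\boldsymbol\phi=(\mathbf u_1,\dots,\mathbf u_D,\boldsymbol\pi).$$

The first coordinate of $\mathbf u_d$ is $\tau_d$, and $\mathcal P\mapsto\boldsymbol\phi$ is a diffeomorphism onto the open convex set

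$$\Omega=\big((0,\infty)\times\mathbb R^{K+1}\big)^D\times(0,1)^K.$$

The standardized residual $\sqrt{\lambda_d}\,(x_{nd}-\mathbf w_d^\top\mathbf z_n-b_d)$ equals $\mathbf u_d^\top\mathbf y_{nd}$. Hence $p(\mathbf X,\mathbf Z|\mathcal P)=(2\pi)^{-ND/2}e^{-Nf(\boldsymbol\phi)}$, where

$$f(\boldsymbol\phi)=\sum_d\Big(\frac12\mathbf u_d^\top\mathbf S_d\mathbf u_d-\log\tau_d\Big)-\sum_k\big(\bar z_k\log\pi_k+(1-\bar z_k)\log(1-\pi_k)\big).\tag{3}$$

This formula defines $f$ for every $T=(\mathbf S_1,\dots,\mathbf S_D,\bar{\mathbf z})\in\mathcal T$.

**Lemma 1.** *For every $T\in\mathcal T$,*

$$\nabla^2f\succeq\mathrm{diag}(\mathbf S_1,\dots,\mathbf S_D,\mathbf I_K)\quad\text{on all of }\Omega.\tag{4}$$

*Moreover, $f$ has a unique minimizer $\hat{\boldsymbol\phi}(T)\in\Omega$, which is continuous in $T$.*

The choice of coordinates matters. In the original coordinates $f$ is not convex. In the natural parameters $(\lambda_d\mathbf w_d,\lambda_db_d,\lambda_d)$ it is convex, but its curvature in the first $K+1$ of them tends to zero as $\lambda_d\to\infty$.

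### 2.2 FICs for LFMs

Lemma 1 places the likelihood under a Gaussian of the same height and of width of order $N^{-1/2}$. On a ball with radius of that order, the likelihood stays within a constant factor of its maximum. These two facts give the theorem.

**Theorem 2.** *Under **B1** and **B2**,*

$$\log p(\mathbf X,\mathbf Z|\mathcal M)=J(\mathbf Z,\hat{\mathcal P})+O_p(1).$$

*If the prior is proper, then for each compact $\mathcal C\subset\mathcal T$ the error is bounded by a constant depending only on $\mathcal C$ and the prior, for every $N$ and all data with $T_N\in\mathcal C$.*

Because the last bound is uniform, it can be summed over $\mathbf Z$. Given $\mathbf X$ and a compact $\mathcal C\subset\mathcal T$, let $\mathcal Z=\{\mathbf Z:T_N\in\mathcal C\}$. Define

$$\mathrm{FIC}_{\mathcal C}\equiv\max_q\ \mathbb E_q[J(\mathbf Z,\hat{\mathcal P})]+H(q),$$

where $q$ ranges over distributions on $\mathcal Z$ and $H$ is the entropy.

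**Corollary 3.** *For a proper prior satisfying **B1**, uniformly over $N$ and $\mathbf X$ with $\mathcal Z\ne\emptyset$,*

$$\mathrm{FIC}_{\mathcal C}=\log p(\mathbf X|\mathcal M)+\log\Pr(\mathbf Z\in\mathcal Z|\mathbf X,\mathcal M)+O(1).$$

The criterion thus has bounded error whenever the posterior mass of $\mathcal Z$ stays away from zero. Corollary 3 of [7] is stated without a restriction on $q$, and we do not claim that form. Some restriction is needed, since $J=+\infty$ when $\mathbf Z$ has a zero column.

## 3 Analysis of the Assumptions

**The prior** Assumptions A1–A3 of [7] ask for a factorized continuous prior whose logarithm is finite and constant in $N$. Their theorem also asks that the marginal log-likelihood be bounded for large $N$. We read this as finiteness, since that quantity is typically of order $N$. These conditions imply **B1**, and we do not use the factorization.

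**The data** Assumption A4 of [7] asks that the $\mathbf z_n$ be independent and that $\bar{\mathbf z}$ converge in probability to a point of $(0,1)^K$. Taken alone, this allows two identical columns of $\mathbf Z$, for which the Hessian is singular. Such degeneracy is excluded in [7] by the Bernoulli model and by the hypothesis that their Lemma 1 holds, namely

$$\log\det\mathbf F^{(d)}=\sum_k\log\bar z_k+O_p(1).\tag{5}$$

Here $\mathbf F^{(d)}$ is the Hessian of the per-sample negative log-likelihood in $(\mathbf w_d,b_d,\lambda_d)$ at the MLE. Their proof also treats continuous functions of $\hat{\mathcal P}$, such as the log-prior, as bounded, which amounts to tightness of $\hat{\mathcal P}$.

The next proposition shows that **B2** follows whether one starts from the model or from these hypotheses. Let $\tilde{\mathbf z}_n=(\mathbf z_n,1)$ and $\mathbf G_N=\frac1N\sum_n\tilde{\mathbf z}_n\tilde{\mathbf z}_n^\top$.

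**Proposition 4.** *Assumption **B2** holds in each of the following cases.*

*(a) The data follow model (2). More generally, $\mathbf Z$ may have any distribution, provided that it is independent of the noise and $\mathbf G_N$ is tight in the PD matrices.*

*(b) The data have any distribution, $\hat{\mathcal P}$ is tight in the parameter space, and Eq. (5) holds.*

Case (b) serves only to compare hypotheses. The proof of Theorem 2 does not use Eq. (5).

## 4 Summary

We have derived the expansion behind FIC for LFMs from the global Hessian bound (4), which can be read directly from the likelihood in Olsen's coordinates. The argument uses two derivatives and one Gaussian integral. It does not need the sample moments or the MLE to converge, and it does not need the prior to factorize.

## References

[1] J. O. Berger and L. R. Pericchi. The intrinsic Bayes factor for model selection and prediction. *Journal of the American Statistical Association*, 91:109–122, 1996.

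[2] M. Bertoletti, N. Friel, and R. Rastelli. Choosing the number of clusters in a finite mixture model using an exact integrated completed likelihood criterion. arXiv:1411.4257, 2014.

[3] J. E. Cavanaugh and A. A. Neath. Generalizing the derivation of the Schwarz information criterion. *Communications in Statistics – Theory and Methods*, 28(1):49–66, 1999.

[4] R. Fujimaki and K. Hayashi. Factorized asymptotic Bayesian hidden Markov models. In *ICML*, 2012.

[5] R. Fujimaki and S. Morinaga. Factorized asymptotic Bayesian inference for mixture modeling. In *AISTATS*, 2012.

[6] D. M. A. Haughton. On the choice of a model to fit data from an exponential family. *Annals of Statistics*, 16(1):342–355, 1988.

[7] K. Hayashi and R. Fujimaki. Factorized asymptotic Bayesian inference for latent feature models. In *NIPS*, 2013, with supplementary materials.

[8] K. Hayashi, S. Maeda, and R. Fujimaki. Rebuilding factorized information criterion: Asymptotically accurate marginal likelihood. arXiv:1504.05665, 2015.

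[9] J. W. Miller. Asymptotic normality, concentration, and coverage of generalized posteriors. *Journal of Machine Learning Research*, 22, 2021. arXiv:1907.09611.

[10] R. J. Olsen. Note on the uniqueness of the maximum likelihood estimator for the Tobit model. *Econometrica*, 46(5):1211–1215, 1978.

[11] K. Rao. Evidence slopes and effective dimension in singular linear models. arXiv:2601.01238, 2026.

[12] G. Schwarz. Estimating the dimension of a model. *Annals of Statistics*, 6(2):461–464, 1978.

[13] N. Städler, P. Bühlmann, and S. van de Geer. $\ell_1$-penalization for mixture regression models. *TEST*, 19, 2010. arXiv:1202.6046.

[14] S. Y. Tew, M. Boley, and D. F. Schmidt. Bayes beats cross validation: Efficient and accurate ridge regression via expectation maximization. arXiv:2310.18860, 2023.

## A Proofs

*Proof of Lemma 1.* By Eq. (3), $\nabla^2f$ is block diagonal, with blocks

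$$\mathbf S_d+\frac{\mathbf e\mathbf e^\top}{\tau_d^2}\succeq\mathbf S_d\qquad\text{and}\qquad\frac{\bar z_k}{\pi_k^2}+\frac{1-\bar z_k}{(1-\pi_k)^2}\ge\bar z_k+(1-\bar z_k)=1.$$

This is Eq. (4). The gradient has components $\mathbf S_d\mathbf u_d-\mathbf e/\tau_d$ and $(\pi_k-\bar z_k)/(\pi_k(1-\pi_k))$, which vanish at

$$\hat{\mathbf u}_d=\frac{\mathbf S_d^{-1}\mathbf e}{(\mathbf e^\top\mathbf S_d^{-1}\mathbf e)^{1/2}},\qquad\hat{\boldsymbol\pi}=\bar{\mathbf z}.$$

This point lies in $\Omega$ and is continuous in $T$. By strict convexity it is the unique minimizer. $\square$

*Proof of Theorem 2.* Let $\rho$ be the prior density in the coordinates $\boldsymbol\phi$. It is continuous and positive, because the change of coordinates is a diffeomorphism.

**Proper priors** Suppose $\int\rho<\infty$, and fix a compact $\mathcal C\subset\mathcal T$. By Lemma 1, $\hat{\boldsymbol\phi}(\mathcal C)$ is compact, so for some $r>0$ its closed $r$-neighborhood $U$ lies in $\Omega$. By compactness and Eq. (4), there are constants $c,C>0$ such that, for every $T\in\mathcal C$,

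$$c\le\rho\le C\ \text{ on }U,\qquad\nabla^2f\preceq2C\,\mathbf I\ \text{ on }U,\qquad\nabla^2f\succeq2c\,\mathbf I\ \text{ on }\Omega.$$

Let $T_N\in\mathcal C$. Since $\Omega$ is convex and $\nabla f(\hat{\boldsymbol\phi})=\mathbf 0$, Taylor's formula gives

$$c\|\boldsymbol\phi-\hat{\boldsymbol\phi}\|^2\le f(\boldsymbol\phi)-f(\hat{\boldsymbol\phi})\le C\|\boldsymbol\phi-\hat{\boldsymbol\phi}\|^2,\tag{6}$$

where the left inequality holds on all of $\Omega$ and the right one holds for $\|\boldsymbol\phi-\hat{\boldsymbol\phi}\|\le r$. Consider

$$R\equiv\frac{p(\mathbf X,\mathbf Z|\mathcal M)}{p(\mathbf X,\mathbf Z|\hat{\mathcal P})}=\int_\Omega e^{-N(f(\boldsymbol\phi)-f(\hat{\boldsymbol\phi}))}\rho(\boldsymbol\phi)\,\mathrm d\boldsymbol\phi.$$

For a lower bound, integrate only over the ball of radius $r/\sqrt N$ about $\hat{\boldsymbol\phi}$. For an upper bound, use $\rho\le C$ within distance $r$ of $\hat{\boldsymbol\phi}$, and $f-f(\hat{\boldsymbol\phi})\ge cr^2$ elsewhere. Writing $v$ for the volume of a ball of radius $r$ in $\mathbb R^m$, we obtain from Eq. (6)

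$$c\,e^{-Cr^2}\,v\,N^{-m/2}\ \le\ R\ \le\ C\Big(\frac{\pi}{cN}\Big)^{m/2}+e^{-cr^2N}\int\rho.$$

The sequence $N^{m/2}e^{-cr^2N}$ is bounded, so

$$\log p(\mathbf X,\mathbf Z|\mathcal M)=\log p(\mathbf X,\mathbf Z|\hat{\mathcal P})-\frac m2\log N+O(1)\tag{7}$$

uniformly over $N\ge1$ and $T_N\in\mathcal C$. The first two terms on the right add up to $J(\mathbf Z,\hat{\mathcal P})+\frac D2\sum_k\log\bar z_k$, and the last sum is bounded on $\mathcal C$. This proves the uniform bound, and **B2** turns it into Eq. (1).

**Improper priors** We absorb the first few rows into the prior, as is done with training samples in [1]. Let $N_0$ be the least sample size with a finite marginal likelihood. Since $N_0<\infty$ almost surely, it suffices to work on the event $N_0=j$ for each fixed $j$.

Write the likelihood of the first $N$ rows as $L_N=L_jL'$, where $L'$ is the likelihood of rows $j+1,\dots,N$. The statistic of those rows is $(NT_N-jT_j)/(N-j)=T_N+o_p(1)$, so it is tight in $\mathcal T$. Let $\hat{\boldsymbol\phi}'$ be their MLE.

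The function $L_j\rho$ is continuous, positive, and integrable, so we may apply Eq. (7) to those rows with $L_j\rho$ in place of $\rho$. The constants now depend on the first $j$ rows, but not on $N$. Hence

$$\log p(\mathbf X,\mathbf Z|\mathcal M)=\log L'(\hat{\boldsymbol\phi}')-\frac m2\log(N-j)+O_p(1).$$

By the definitions of the two MLEs,

$$L_j(\hat{\boldsymbol\phi}')\le\frac{L_N(\hat{\boldsymbol\phi})}{L'(\hat{\boldsymbol\phi}')}\le L_j(\hat{\boldsymbol\phi}).$$

Both MLEs are tight in $\Omega$ by Lemma 1, and $\log L_j$ is continuous. Therefore $\log L'(\hat{\boldsymbol\phi}')=\log L_N(\hat{\boldsymbol\phi})+O_p(1)$. Thus Eq. (7) holds with error $O_p(1)$, and Eq. (1) follows as before. $\square$

*Proof of Corollary 3.* Jensen's inequality, with equality at $q\propto e^{J}$, gives $\mathrm{FIC}_{\mathcal C}=\log\sum_{\mathbf Z\in\mathcal Z}e^{J(\mathbf Z,\hat{\mathcal P})}$. By Theorem 2, each summand is within a fixed factor of $p(\mathbf X,\mathbf Z|\mathcal M)$. The latter terms sum to $p(\mathbf X|\mathcal M)\Pr(\mathbf Z\in\mathcal Z|\mathbf X,\mathcal M)$. $\square$

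*Proof of Proposition 4.* Put $\boldsymbol\beta_d=(\mathbf w_d,b_d)$. For $\lambda>0$ and PD $\mathbf G$, the matrix

$$\boldsymbol\Sigma(\boldsymbol\beta,\lambda,\mathbf G)=\begin{pmatrix}1&\boldsymbol\beta^\top\\\mathbf 0&\mathbf I\end{pmatrix}\begin{pmatrix}1/\lambda&\mathbf 0\\\mathbf 0&\mathbf G\end{pmatrix}\begin{pmatrix}1&\mathbf 0\\\boldsymbol\beta&\mathbf I\end{pmatrix}$$

is PD and continuous in its arguments.

(a) Under model (2), the law of large numbers shows that $\mathbf G_N$ converges to the matrix of the quadratic form

$$(\mathbf a,t)\mapsto\sum_k\pi_k(1-\pi_k)a_k^2+(\mathbf a^\top\boldsymbol\pi+t)^2,$$

which is PD. It is therefore enough to treat the general case, in which $\mathbf G_N$ is tight.

We have $\frac1N\sum_n\varepsilon_{nd}^2\to1/\lambda_d$ in probability. Each coordinate of $\frac1N\sum_n\varepsilon_{nd}\tilde{\mathbf z}_n$ has mean zero and variance at most $1/(N\lambda_d)$. Since $x_{nd}=\varepsilon_{nd}+\boldsymbol\beta_d^\top\tilde{\mathbf z}_n$, it follows that $\mathbf S_d=\boldsymbol\Sigma(\boldsymbol\beta_d,\lambda_d,\mathbf G_N)+o_p(1)$, which is tight in the PD matrices. Finally, $\bar z_k(1-\bar z_k)$ is a principal minor of $\mathbf G_N$, so $\bar{\mathbf z}$ is tight in $(0,1)^K$.

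(b) At the MLE, the residuals are orthogonal to the regressors and have mean square $1/\hat\lambda_d$. Hence

$$\mathbf S_d=\boldsymbol\Sigma(\hat{\boldsymbol\beta}_d,\hat\lambda_d,\mathbf G_N),\qquad\mathbf F^{(d)}=\mathrm{diag}\big(\hat\lambda_d\mathbf G_N,\ 1/(2\hat\lambda_d^2)\big).$$

By hypothesis, $\hat{\boldsymbol\beta}_d$, $\hat\lambda_d$ and $\bar{\mathbf z}=\hat{\boldsymbol\pi}$ are tight in their domains, so Eq. (5) gives $\log\det\mathbf G_N=O_p(1)$. The eigenvalues of $\mathbf G_N$ are at most $\mathrm{tr}\,\mathbf G_N\le K+1$, so the smallest is at least $\det\mathbf G_N/(K+1)^K$. Thus $\mathbf G_N$ is tight in the PD matrices, and so is each $\mathbf S_d$. $\square$
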